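# MASK-AGNOSTIC SKILL LIBRARIES FOR OFF-DYNAMICS TRANSFER: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masked Skill Token Training adapts to blocked dynamics by filtering skills from a generator that never sees the feasibility mask. We ask how many skills per state such a generator must retain so that, whichever $k$ tokens become infeasible, at most $\epsilon$ of the normalized optimal value is lost. The answer has a sharp threshold. Let $H$ be the effective horizon and let $\sigma=\gamma(1-p_{\min})/(1-\gamma p_{\min})$, which bounds the probability that some skill misses its most likely successor during an episode. Suppose each token labels a bounded number of skills. If $\epsilon>\sigma$, polylogarithmically many skills per state suffice, for every fixed $k$ and any given reward function. If $\epsilon<\sigma$, the worst case requires $\widetilde\Theta(H^k)$ skills, even when no token labels more than two. The same threshold separates polylogarithmic from polynomial size when $k\ge2$ individual transitions are blocked.

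## 1 INTRODUCTION

An agent that transfers to an altered environment without retraining can only use behaviors that it brought along. In Masked Skill Token Training (MSTT; Feng et al., 2026), a fixed generator proposes skills, a mask rejects those with infeasible tokens, and a critic chooses among the rest. The accompanying theorem lets the critic maximize over *all* feasible skills. The generator, however, is fixed before the obstacles are known. This suggests a question: *how many skills per state must be kept in advance to remain near-optimal after any few tokens are masked?*

Keeping the $k+1$ best skills at each state is not enough, because a distant obstacle can spoil all of them. Keeping one policy for each relevant obstacle pattern is enough. A trajectory of length $H$ can be interrupted in $H$ places, and so can each detour, so this costs about $H^k$ skills per state.

We show that this count is either far too large or essentially optimal. Which case holds is decided by $p_{\min}$, the parameter that controls the error of masked Bellman updates. A very small library recovers almost all the value that is earned while skills behave as expected. In the worst case, recovering any fixed fraction of the remaining value costs the full $H^k$.

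Our contributions are:

- We prove that every deterministic discounted MDP can be pruned to polylogarithmic width while approximately preserving its optimal values under any fixed number of failures. Rewards are arbitrary, so optimal behavior may involve long detours and cycles.
- We locate the exact accuracy at which this stops being possible in stochastic MDPs.
- Below that accuracy, we give upper and lower bounds for token masks that match in $H$ up to a logarithmic factor.

## 2 RELATED WORKS

**Masked and Reduced Action Sets.** Feng et al. (2026) bound the error caused by replacing blocked transitions with masks. Boutilier et al. (2018) study planning when the available actions vary at random. Abel et al. (2020) and Sun et al. (2026) reduce the action space while preserving the value of a given MDP. Here, one reduced action set must serve every mask with at most $k$ zeros.

**Fault-Tolerant Subgraphs.** The closest earlier results concern directed graphs. Baswana et al. (2016) preserve single-source reachability under $k$ failures with $2^k$ edges per vertex. Baswana et al. (2020) preserve $(1+\epsilon)$-approximate single-source distances under one failure with near-linear size. Exact distances require polynomially many edges per vertex (Parter & Peleg, 2013; Parter, 2015). For several failures in undirected graphs, Bilò et al. (2016) obtain stretch $2k+1$. These results do not cover random transitions. Nor do they cover general discounted rewards, under which reaching a state sooner can be worse.

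**Borrowed Techniques.** Our $H^k$ upper bound adapts the random subgraphs of Weimann & Yuster (2013). The nested corridors of Section 5 follow Parter (2015). The pruning procedure combines path buying (Baswana et al., 2010) with random hubs (Ullman & Yannakakis, 1991). The new ingredients are a substitution lemma for discounted walks and a construction that makes the threshold exact.

## 3 SKILL LIBRARIES UNDER MASKED FEASIBILITY

**Source MDP and Tokens.** Consider a finite MDP with states $\mathcal S$, actions $\mathcal A(s)\subseteq\mathcal A$, kernel $p$, rewards $r:\mathcal S\to[0,1]$ and discount $\gamma\in(0,1)$. Write
$$H=\frac1{1-\gamma},\qquad \Lambda=\log_2(2|\mathcal S||\mathcal A|H).$$
A *skill* is a pair $(s,a)$, and it carries a token $z(s,a)$. The *multiplicity* is the largest number of skills that share a token. A mask $m$ assigns $0$ or $1$ to each token. Multiplicity one gives the state-action masks analyzed by Feng et al.

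**Libraries.** A *library* $\mathcal K$ selects sets $\mathcal K(s)\subseteq\mathcal A(s)$. Its *width* is $\max_s|\mathcal K(s)|$. Its normalized masked value $V_m^{\mathcal K}:\mathcal S\to[0,1]$ solves
$$V_m^{\mathcal K}(s)=(1-\gamma)r(s)+\gamma\max_{a\in\mathcal K(s):\,m(z(s,a))=1}\langle p(s,a),V_m^{\mathcal K}\rangle,\tag{1}$$
where an empty maximum is zero. We write $V_m$ when all skills are kept. Up to the factor $1-\gamma$, this is the value computed by the masked Bellman operator of MSTT.

We call $\mathcal K$ a *$(k,\epsilon)$-library* if $\|V_m-V_m^{\mathcal K}\|_\infty\le\epsilon$ for every mask with at most $k$ zeros.

**Slip Probability.** Let $p_{\min}=\min_{s,a}\max_{s'}p(s'|s,a)$. Each skill can be viewed as moving to its most likely successor with probability $p_{\min}$ and *slipping* otherwise. If an episode continues after each step with probability $\gamma$, then it contains a slip with probability
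$$\sigma=\frac{\gamma(1-p_{\min})}{1-\gamma p_{\min}}.$$

**Main Results.** Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Let $k\ge1$ and $\epsilon\in(0,1)$.*

*(a) If $\epsilon>\sigma$ and the multiplicity is at most $\mu$, there is a $(k,\epsilon)$-library of width at most*
$$\left(\frac{2k\mu\Lambda}{\epsilon-\sigma}\right)^{Ck\mu}.$$

*(b) Every MDP has a $(k,\epsilon)$-library of width $O\big(k\Lambda(2H/\epsilon)^k\big)$.*

*(c) Fix $\sigma\in(\epsilon,1)$. For all sufficiently large $H$, there is an MDP with effective horizon $H$, slip probability $\sigma$, multiplicity two and $H^{O(k)}$ skills in which every $(k,\epsilon)$-library has width at least*
$$\left\lfloor\frac{(1-\epsilon/\sigma)^2H}{16k}\right\rfloor^k.$$

Thus, for fixed $k$ and $\mu\ge2$, and MDPs of size polynomial in $H$, the exponent of $H$ in the worst-case width jumps from $0$ to $k$ at $\epsilon=\sigma$.

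The threshold also applies to the blocked MDP $\mathcal M_B$ of Feng et al., in which a transition with $B_{s,s'}=0$ is redirected to a zero-reward sink.

**Theorem 2.** *Require instead that the library lose at most $\epsilon$ of the normalized optimal value of $\mathcal M_B$, at every state and for every $B$ with at most $k$ zeros.*

*(a) If $\epsilon>\sigma$, the bound of Theorem 1(a) holds with $\mu=1$.*

*(b) For fixed $k\ge2$ and $\epsilon<\sigma<1$, the worst-case width is $\Omega(H^{\lfloor k/2\rfloor})$. If $\epsilon<\sigma/(2k)$, it is $\Omega(H^{k-1})$. Both lower bounds also hold for masks of multiplicity one.*

Section 5 proves the lower bounds. Appendix A proves the upper bounds.

## 4 LIBRARY CONSTRUCTION BY TOLL DOUBLING

This section outlines the construction for Theorem 1(a). Treating each slip as a failure loses at most $\sigma$ and leaves a deterministic problem on a graph whose edges are skills.

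### 4.1 SUBSTITUTING BETWEEN MASKS

Fix a state, and consider its optimal walk under each mask. We show that a short list of these walks serves all masks: for each mask, some listed walk has a feasible prefix whose regret is a small fraction of the time and tolls that it consumes.

The proof bounds the size of a family of masks in which none serves another. In such a family, every walk meets an obstacle of every other mask. We repeatedly shorten the walks and pass to a subfamily. This preserves the property while making one obstacle of each mask irrelevant, so it can happen only a bounded number of times.

### 4.2 BUYING SKILLS

Keeping every listed walk would be too expensive. We therefore charge a toll on edges that are not yet in the library, and let each state buy a prefix containing $g$ tolled edges with probability roughly proportional to $1/g$.

**Algorithm 1** Pruning the edges that leave a set $D$

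1. Put a tiny toll on every edge leaving $D$.
2. At each $v\in D$, list the substitutes for the tolled problem.
3. Buy random prefixes of the listed walks, making their edges free.
4. Double the remaining tolls. If they are at most one, return to step 2.
5. Delete every edge that still carries a toll.

There are logarithmically many rounds, and each loses little value.

## 5 HARD INSTANCES

### 5.1 SETUP

Fix $\epsilon<\sigma<1$, and put
$$\zeta=1-\frac\epsilon\sigma,\qquad \delta=\frac{\sigma}{(1-\sigma)(H-1)},\qquad \beta=\gamma(1-\delta),\qquad n=\Big\lfloor\frac{\zeta^2H}{16k}\Big\rfloor.$$
Then $\gamma\delta/(1-\beta)=\sigma$. For large $H$ we have $\delta\le1/2$, and there is an integer $\ell=O(H)$ with $\alpha:=1-\beta^\ell\in[\zeta/4,\zeta/2]$.

**Two Mirrored Trees.** Create states $x_u,y_u$ for all words $u$ over $[n]$ of length at most $k$. For $|u|<k$ and $1\le a<n$, add the deterministic skills
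$$x_{ua}\to x_{u(a+1)},\qquad x_{un}\to x_u,\qquad y_{u(a+1)}\to y_{ua},\qquad y_{u1}\to y_u.$$
Call the first and third kinds *lateral*. For each nonempty word $u$, a token $z_u$ labels the lateral skills that enter $x_u$ or $y_u$. There are at most two of these. All other skills have private tokens. Every state reaches the root of its tree within $kn$ steps.

For $i\in[n]^k$, let $m_i$ mask the tokens of the $k$ nonempty prefixes of $i$. Order $[n]^k$ lexicographically. Looking at the first coordinate where $i$ and $j$ differ shows that, under $m_i$,
$$x_j\text{ reaches }x_\emptyset\iff j\ge i,\qquad y_j\text{ reaches }y_\emptyset\iff j\le i.\tag{2}$$

**The Choice State.** Make $x_\emptyset$ absorbing with reward one. All other rewards are zero. At $v=y_\emptyset$, add an action $a_j$ for each $j\in[n]^k$. It enters a private corridor of $\ell$ states that leads to $y_j$. Each corridor state advances with probability $1-\delta$ and otherwise moves to $x_j$. Hence $p_{\min}=1-\delta$, and the slip probability is $\sigma$.

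### 5.2 RESULTS

**Can any action at the choice state be dropped?** No. For any library, if $V$ denotes its masked value, the value of $a_j$ is
$$\gamma\big(\sigma\alpha V(x_j)+(1-\alpha)V(y_j)\big).$$
Apply $m_i$ and suppose that $a_i$ is missing. By (2), an action with $j<i$ is worth at most $(1-\alpha)V(v)$, and an action with $j>i$ is worth at most $\sigma\alpha$. Therefore $V_{m_i}^{\mathcal K}(v)\le\sigma\alpha$.

Let $\chi=\gamma^{kn+1}$. Using $a_i$ gives $V_{m_i}(v)\ge\chi\big(\sigma\alpha+(1-\alpha)V_{m_i}(v)\big)$, so
$$V_{m_i}(v)\ge\frac{\sigma\chi\alpha}{1-\chi+\chi\alpha}\ge\sigma\Big(1-\frac{1-\chi}\alpha\Big).$$
For large $H$, we have $1-\chi\le(kn+1)/H<\zeta^2/8$. The loss therefore exceeds $\sigma(1-\zeta/2-\zeta/2)=\epsilon$. All $n^k$ actions must be kept, which proves Theorem 1(c). $\square$

**Does the threshold depend on shared tokens?** No. Use trees of depth $\lfloor k/2\rfloor$ and give every skill its own token. Each $m_i$ then masks at most $k$ skills. Each masked skill is deterministic and is the only skill at its state, so masking it is equivalent to blocking its transition. This gives $\Omega(H^{\lfloor k/2\rfloor})$ in both models.

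For $\epsilon<\sigma/(2k)$, use instead $k$ deterministic corridors of $n=\lfloor H/(2k)\rfloor$ states, all leading to the goal. Choose a set $I\subseteq[n]^k$ of at least $n^{k-1}/k$ vectors with the same coordinate sum. For $j\in I$, action $a_j$ stays at $v$ with probability $1-\delta$. Otherwise it moves to position $j_d$ of a uniformly random corridor $d$.

Given $i\in I$, block the corridor step entering position $i_d$ of each corridor $d$, where such a step exists. Repeating $a_i$ earns at least $\sigma\gamma^n\ge\sigma(1-1/(2k))$. Every other $j\in I$ has some $j_d<i_d$, so a library without $a_i$ earns at most $\sigma(1-1/k)$. All of $I$ is needed, which proves Theorem 2(b). $\square$

**Is a bound on the multiplicity necessary?** Yes, even when $\sigma=0$. Take $n+k$ tokens. For each $k$-subset, give the start state a private corridor to the goal whose $n$ steps carry the other tokens. Masking that subset leaves only this corridor. If $\gamma^{n+1}>\epsilon$, all $\binom{n+k}{k}$ corridors must be kept.

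## 6 CONCLUSION AND FUTURE WORK

The slip probability is exactly the worst-case accuracy down to which a small library can be chosen before the mask is known. Beyond it, the library size obtained from simple random masking is already optimal in $H$, up to a logarithmic factor.

These results concern finite MDPs in which few tokens are infeasible. They give no small library for the conservative demonstration masks of MSTT, which hide most tokens. We leave open the boundary $\epsilon=\sigma$ and the exact exponent below the threshold at multiplicity one, including the case of a single masked skill.

# APPENDIX

## A THEORETICAL ANALYSIS

### A.1 NOTATION AND THE DETERMINISTIC PROBLEM

A *discounted graph* is a finite directed multigraph with edge set $E$, a discount $\beta\in(0,1)$, and edge rewards $b(e)\in[0,h]$, where $h=1-\beta$. Put $\Lambda_G=\log_2(2|E|/h)$. One vertex is a sink. Every vertex, including the sink, has a *stop edge* to it. Stop edges are never blocked, tolled, deleted or counted in degrees.

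A *fault set* $F$ consists of at most $q$ other edges, where $q\ge1$. The number $M$ of fault sets satisfies $\log M=O(q\Lambda_G)$.

Tolls are given by a function $c:E\to\{0,\theta\}$. For a finite or infinite walk $Q=(e_0,e_1,\dots)$, define
$$b(Q)=\sum_t\beta^tb(e_t),\qquad c(Q)=\sum_t\beta^tc(e_t),\qquad w(Q)=1-\beta^{|Q|}+c(Q).$$
Let $W_F(v)$ be the maximum of $b(Q)-c(Q)$ over infinite walks from $v$ that avoid $F$. The stop edges ensure that $W_F\in[0,1]$. The *regret* of a walk from $v$ to $x$ is
$$\Delta_F(Q)=W_F(v)-b(Q)+c(Q)-\beta^{|Q|}W_F(x),$$
with the last term omitted for infinite walks. Both $w$ and $\Delta_F$ are discounted sums of their values on single edges, and $\Delta_F(e)\ge0$ for $e\notin F$.

We assume that each vertex has exactly one zero-regret outgoing edge outside $F$. An arbitrarily small perturbation of $b$ ensures this for all the finitely many subgraphs, tolls and fault sets used below. Indeed, if two stationary policies differ at $v$, their values at $v$ are different affine functions of $b$. Write $P_F(v)$ for the unique optimal walk from $v$. It follows a stationary policy.

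Fix $\eta\in(0,1/2]$. A nonempty walk $Q$ from $v$ is a *substitute for $F$* if:

1. $Q$ avoids $F$;
2. $\Delta_F(Q)\le\eta\,w(Q)$;
3. $Q$ is infinite, or it ends where $P_F(v)$ is after $t$ steps, for some $1\le t\le2|Q|$.

An infinite walk counts as a prefix of itself.

### A.2 THEOREM AND PROOF

**Theorem 3.** *For $\xi\in(0,1)$, every discounted graph without tolls has a spanning subgraph of out-degree at most $(2q\Lambda_G/\xi)^{Cq}$ in which no value $W_F(v)$ drops by more than $\xi$.*

The proof uses four lemmas. For the first three, fix the tolls and a vertex $v$. Given fault sets $F_i$, abbreviate $P_i=P_{F_i}(v)$, $W_i=W_{F_i}$, $\Delta_i=\Delta_{F_i}$ and $\lambda_i=W_i(v)$.

Call a family of fault sets *separated* if its values $\lambda_i$ lie in an interval of length $\eta/2$, and no prefix of $P_j$ is a substitute for $F_i$ when $i\ne j$. Such a family has two properties.

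- **(S1)** The walks have different first edges, since a common first edge would be a substitute. By stationarity, an edge shared by two walks does not leave $v$.
- **(S2)** $P_j$ meets $F_i$ whenever $i\ne j$. Otherwise $P_j$ would be a substitute, because $\Delta_i(P_j)=\lambda_i-\lambda_j\le\eta$ and $w(P_j)\ge1$.

**Lemma 1.** *In a separated family, let $i\ne j$ and $\lambda_o\le\lambda_i$. Define $\phi(Q)=\beta^{-|Q|}\Delta_o(Q)$. Suppose that nonempty finite prefixes $Q_i,Q_j$ of $P_i,P_j$ end at the same vertex, and that $Q_j$ avoids $F_i$. Then $\phi(Q_j)>\phi(Q_i)$.*

*Proof.* Since $\Delta_i(Q_i)=0$ and the endpoints agree, the definition of regret gives
$$\phi(Q_j)-\phi(Q_i)=\beta^{-|Q_j|}\Delta_i(Q_j)+(\lambda_i-\lambda_o)\big(\beta^{-|Q_i|}-\beta^{-|Q_j|}\big).$$
The first term is positive, by (S1) and the uniqueness of optimal edges. If $|Q_i|\ge|Q_j|$, the second term is nonnegative.

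Otherwise $Q_j$ satisfies conditions 1 and 3 for $F_i$, so it violates condition 2. The first term then exceeds $\eta(\beta^{-|Q_j|}-1)$, which bounds the absolute value of the second. $\square$

**Lemma 2.** *There is $R=O(\Lambda_G^2/\eta)$ with the following property. Let $I$ index a separated family, and let $X$ be a set of at most $2q$ edges that every $P_j$, $j\in I$, meets. Cut each $P_j$ just before its first edge in $X$. Then there is $I'\subseteq I$ with $|I'|\ge|I|/(2qR)$ such that the cut walk of $j$ meets $F_i$ for all distinct $i,j\in I'$.*

*Proof.* Partition $[-1,1]$ into $O(\Lambda_G/\eta)$ bins such that $|u-u'|\le(\eta/2)\max\{h,|u|\}$ whenever $u,u'$ share a bin. Equal bins on $[-h,h]$ and geometric bins outside achieve this.

Let $Q_j$ be the cut walk, and put $U_j=W_j-\lambda_j$. By stationarity, $|Q_j|$ is less than the number of vertices. Group the indices by three items: the first edge in $X$, the bin of $U_j$ at the tail of that edge, and the dyadic class of $|Q_j|$. There are at most $2qR$ groups. Let $I'$ be a largest one.

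Take distinct $i,j\in I'$, let $x$ be the common endpoint of $Q_i$ and $Q_j$, and put $t=|Q_j|$. By (S1), both walks are nonempty, and $|Q_i|\le2t$. From $\Delta_j(Q_j)=0$ we get
$$\beta^tU_j(x)=(1-\beta^t)\lambda_j-b(Q_j)+c(Q_j),$$
so $\beta^t|U_j(x)|\le w(Q_j)$. Also $h\le w(Q_j)$. Hence
$$\Delta_i(Q_j)=(1-\beta^t)(\lambda_i-\lambda_j)+\beta^t\big(U_j(x)-U_i(x)\big)\le\eta\,w(Q_j).$$
Since $Q_j$ is not a substitute for $F_i$, it meets $F_i$. $\square$

**Lemma 3.** *Every family $\mathcal F$ of fault sets has a subfamily of size at most $(2q\Lambda_G/\eta)^{O(q)}$ whose optimal walks from $v$ contain, as a prefix, a substitute for each $F\in\mathcal F$.*

*Proof.* A *$d$-configuration* is a separated family $I$ together with finite prefixes $Q_j$ of its walks, such that:

- $Q_j$ meets $F_i$ for all distinct $i,j\in I$;
- each $F_i$ has at most $d$ edges in $\bigcup_{j\in I}Q_j$.

We prove by induction that $|I|\le(12qR)^{2d}$. This is clear for $d=0$. Let $d\ge1$ and $|I|\ge2$.

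*First cut.* Choose $o\in I$ with the smallest $\lambda_o$. Apply Lemma 2 to $I\setminus\{o\}$ with $X=F_o$. We obtain a family $I'$ of size $N\ge|I|/(4qR)$, with shorter prefixes that avoid $F_o$ and still meet one another's fault sets. If $N=1$, the bound holds, so assume $N\ge2$. Because these prefixes avoid $F_o$, the function $\phi$ of Lemma 1 is nondecreasing along each of them.

*Second cut.* For distinct $j,i\in I'$, let $\phi_j(i)$ be the value of $\phi$ on the part of $P_j$ before its first edge in $F_i$. Let $\psi_j$ be a median of the $N-1$ numbers $\phi_j(i)$, and choose $j^*$ to maximize $\psi_j$.

At least $N/4$ indices $i\neq j^*$ satisfy $\phi_{j^*}(i)\ge\psi_{j^*}$. For each of them, at least $N/4$ indices $o'\neq i$ satisfy $\phi_i(o')\le\psi_i$. By averaging, there is a single $o'\in I'$ such that at least $N/16$ indices $i\notin\{o',j^*\}$ satisfy
$$\phi_i(o')\le\psi_{j^*}\le\phi_{j^*}(i).\tag{3}$$
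Apply Lemma 2 to these indices with $X=F_{o'}\cup F_{j^*}$. This gives a family $I''$ with still shorter prefixes and $|I''|\ge|I|/(128q^2R^2)$.

*One fault disappears.* For $i\in I''$, let $e_i$ be the first edge of $F_i$ on $P_{j^*}$. It lies in the original union of prefixes. Suppose that it also lies on the final prefix of some $j\in I''$. Let $Q$ and $Q^*$ be the parts of $P_j$ and $P_{j^*}$ before $e_i$. Both are nonempty by (S1), and $Q$ avoids $F_{o'}\cup F_{j^*}$. Monotonicity and (3) give
$$\phi(Q)\le\phi_j(o')\le\psi_{j^*}\le\phi_{j^*}(i)=\phi(Q^*),$$
which contradicts Lemma 1. Thus $I''$ is a $(d-1)$-configuration, and the induction is complete.

*Covering.* Say that $j$ *serves* $i$ if some prefix of $P_j$ is a substitute for $F_i$. Every index serves itself. By (S2), every separated family gives a $q$-configuration. After splitting $[0,1]$ into intervals of length $\eta/2$, we see that a family in which no member serves another has size at most
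$$N_0=(2/\eta+1)(12qR)^{2q}.$$
Turán's theorem states that a graph with $M'$ vertices and independence number at most $N_0$ has average degree at least $M'/N_0-1$. So among any $M'$ fault sets, one serves at least $M'/(2N_0)$ of them, counting itself. Greedy selection covers $\mathcal F$ with at most $2N_0\ln M+1$ members. $\square$

**Lemma 4.** *Suppose that all tolled edges leave a vertex set $D$. One can make at most $(2q\Lambda_G/\eta)^{O(q)}|D|$ of them free, and double the toll on the others, without lowering any $W_F(s)$ by more than $10\eta$.*

*Proof.* All values and regrets refer to the old tolls. Put
$$T=\lfloor1/h\rfloor,\qquad\kappa=\lceil2\ln(1/\eta)\rceil,\qquad\Gamma=156\kappa/\eta.$$
Then $1/2<hT\le1$ and $\beta^{\kappa T}\le\eta$, and $\beta^t\ge1/3$ for $t<T$.

*Counting tolled edges.* Call a cycle of the optimal policy for $F$ *short* if its length is less than $T$. Let $\ell_F(v)$ be that length if $v$ lies on a short cycle, and $T$ otherwise. Let $g(Q)$ be the number of distinct tolled edges among the first $\kappa T$ steps of $Q$.

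Since $W_F\in[0,1]$, any segment $Y$ of an optimal walk has $c(Y)\le1$. A segment of $T$ steps therefore uses at most $3/\theta$ tolled edges. One turn $Y$ of a short cycle of length $\ell$ has $c(Y)\le b(Y)\le h\ell$, because $W_F\ge0$. It therefore uses at most $3h\ell/\theta$ tolled edges. In both cases,
$$g(P_F(v))\le6\kappa h\,\ell_F(v)/\theta.$$
At each $v\in D$, apply Lemma 3 separately to each dyadic class of $\ell_F(v)$. This gives a list of $(2q\Lambda_G/\eta)^{O(q)}$ walks. For each $F$, it provides a substitute $Q_{F,v}$ with
$$g(Q_{F,v})\le12\kappa h\,\ell_F(v)/\theta.\tag{4}$$

*Buying.* In one *trial*, each $v\in D$ independently draws $u_v$ uniformly from $(0,1]$. On each of its listed walks, it buys the first $\lfloor\Gamma/u_v\rfloor$ distinct tolled edges within the first $\kappa T$ steps, or all of them if there are fewer. The expected purchase per walk is at most $\Gamma(1+\ln(\kappa T))$.

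*Phases.* Fix a trial, a fault set $F$ and a vertex $x$, and put $\ell=\ell_F(x)$. A *phase* builds a walk from $x$ by repeating the following move at the current vertex $v$.

- If the optimal edge at $v$ was already free, take it.
- If it is tolled and $u_v\,g(Q_{F,v})\le\Gamma$, follow $Q_{F,v}$ and record a *gain* of $g(Q_{F,v})$.
- Otherwise take the tolled optimal edge and record a *miss*.

The phase ends after the first move that brings its walk to $w\ge h\ell/6$. If $x$ is not on a short cycle, the phase also ends when a move finishes on one.

Suppose that a move starts after $t$ steps. Then $h\min\{t,T\}/3\le w<h\ell/6$, so $t<\ell/2$. By condition 3, successive moves start at strictly increasing positions on $P_F(x)$, all less than $\ell$. The vertices at these positions are distinct. This is immediate when $x$ lies on a short cycle. Otherwise, a repeated vertex would lie on a short cycle and would have ended the phase. All these vertices have $\ell_F(v)=\ell$.

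Each move at a tolled edge thus uses a fresh variable $u_v$. If $g(Q_{F,v})\le\Gamma$, the move cannot miss. Otherwise its conditional expected gain is $\Gamma$. Consequently,
$$\mathbb E[\text{misses}]\le\mathbb E[\text{total gain}]/\Gamma.$$
The gain $G$ before the last move satisfies $\theta G/3\le w<h\ell/6$. With (4), the total gain is at most $13\kappa h\ell/\theta$. Markov's inequality shows that, with probability at least $1/2$,
$$\theta\cdot\text{misses}\le\eta h\ell/6.\tag{5}$$

Run $\lceil\log_2(4|E|M)\rceil$ independent trials. With probability at least $3/4$, every pair $(F,x)$ has a trial satisfying (5). With probability at least $1/2$, the total purchase is at most twice its expectation. Fix an outcome with both properties, and make all purchased edges free.

*Accounting.* Starting at $s$, concatenate phases that satisfy (5) to obtain an infinite walk $Z$ avoiding $F$. If an infinite substitute is used, it completes the walk. Every move is an optimal edge or a substitute, so
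$$c(Z)-1\le\Delta_F(Z)\le\eta\,w(Z)=\eta(1+c(Z)).$$
As $\eta\le1/2$, it follows that $w(Z)\le4$ and $\Delta_F(Z)\le4\eta$.

Within the first $\kappa T$ steps of $Z$, only misses become more expensive, each by at most $\theta$. By (5), a phase that reaches $w\ge h\ell/6$ pays at most $\eta w$ extra. At most one phase ends before reaching that level, because finite moves that start on a short cycle also end on it. That phase pays at most $\eta$ extra. The discounted extra payment is therefore at most $\eta\,w(Z)+\eta\le5\eta$.

Finally, taking the stop edge after $\kappa T$ steps loses at most $\beta^{\kappa T}\le\eta$. The total loss is at most $10\eta$. $\square$

*Proof of Theorem 3.* Take $\eta=(\xi/(C_0\Lambda_G))^3$ for a large absolute constant $C_0$. Given $D$, put the toll $\eta h$ on all non-stop edges leaving $D$. This lowers each value by at most $\eta$.

Apply Lemma 4 until the toll exceeds one, which takes $O(\log(1/(\eta h)))$ rounds. No optimal walk then uses a tolled edge, so these edges can be deleted. At most $N_1|D|$ edges leaving $D$ remain, where $N_1=(2q\Lambda_G/\xi)^{O(q)}$. The loss is $O(\eta\log(1/(\eta h)))$.

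Now let $D$ be the set of vertices of out-degree greater than $2N_1$. The procedure at least halves this set, so after $O(\Lambda_G)$ repetitions it is empty. The total loss is
$$O\big(\eta\Lambda_G(\Lambda_G+\log(1/\eta))\big)\le\xi/2.$$
Choosing the perturbation of $b$ to change each value by at most $\xi/4$ completes the proof. $\square$

*Proof of Theorems 1(a) and 2(a).* Give each skill $(s,a)$ an edge from $s$ to a most likely successor $s'$. Add the sink and the stop edges, and set $\beta=\gamma p_{\min}$. Edges leaving $s$ have reward $(1-\gamma)r(s)\le1-\beta$, and the sink has reward zero. Then $\Lambda_G=O(\Lambda)$.

For every $V:\mathcal S\to[0,1]$,
$$p_{\min}V(s')\le\langle p(s,a),V\rangle\le p_{\min}V(s')+1-p_{\min}.\tag{6}$$
Fix any set of available skills. Let $V$ be its value in the MDP, and let $W$ and $\mathcal T$ be its value and Bellman operator in the graph. By (6),
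$$\mathcal TV\le V\le\mathcal TV+\gamma(1-p_{\min}).$$
Since $\mathcal T$ is a monotone $\beta$-contraction, $W\le V\le W+\sigma$.

A mask with at most $k$ zeros removes a set $F$ of at most $q=k\mu$ edges. Apply Theorem 3 with $\xi=\epsilon-\sigma$, and let $\mathcal K$ consist of the retained edges. Then
$$V_m^{\mathcal K}\ge W_F^{\mathcal K}\ge W_F-\xi\ge V_m-\sigma-\xi=V_m-\epsilon.$$

For blocking matrices, first keep just one edge for each pair $(s,s')$. Parallel edges have equal rewards and are blocked together, so this changes no graph value. Each zero of $B$ now removes at most one edge. Inequality (6) holds in $\mathcal M_B$ with $B_{s,s'}V(s')$ in place of $V(s')$, and the same argument applies with $q=k$. $\square$

*Proof of Theorem 1(b).* Draw a mask $m'$ that hides each token independently with probability $\rho=\epsilon/(2H)$. Fix a state $s$ and a mask $m$ with at most $k$ zeros. The event $m'\le m$ has probability at least $\rho^k$.

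Condition on this event, and run an optimal policy for $m$ until it requests a hidden token. It is stopped within $t$ steps with probability at most $t\rho$. Hence
$$\mathbb E\big[V_m(s)-V_{m'}(s)\,\big|\,m'\le m\big]\le(1-\gamma)\sum_t\gamma^t\,t\rho\le\epsilon/2.$$
The difference is nonnegative on this event. By Markov's inequality, with probability at least $\rho^k/2$ we have both $m'\le m$ and $V_{m'}(s)\ge V_m(s)-\epsilon$.

A union bound gives a collection of $O(k\Lambda\rho^{-k})$ masks containing such an $m'$ for every pair $(s,m)$. Keep the skills of one optimal stationary policy for each mask in the collection. When $m'\le m$, the policy for $m'$ remains available under $m$, so $V_m^{\mathcal K}(s)\ge V_{m'}(s)\ge V_m(s)-\epsilon$. $\square$
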